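# Speed Limits for Slice Matching to Low-Dimensional Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the slice-matching scheme can approach a target carried by a lower-dimensional set. Let $\Gamma_k$ be the sum of the first $k$ step sizes. For smooth targets on a submanifold of dimension at least five, and for singular Gaussian targets of rank at least three, the Sliced-Wasserstein loss is almost surely not $o(\Gamma_k^{-2})$. This holds for every source of finite entropy and every schedule of steps in $(0,1]$. The bound has an explicit constant, given by the codimension and a sliced Fisher information, and this constant is attained. Smaller dimensions have their own exponents. For Gaussian sources and square-summable steps, we find the exact order for every singular Gaussian target. The bound also limits how far the rates of Thurin, Boyer and Nadjahi extend among absolutely continuous targets, and it excludes Łojasiewicz exponents below $3/2$.

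## 1. Introduction

Generative models usually start from a diffuse source and aim at a target that lies on or near a set of lower dimension. An iterative method must then compress volume by a large factor. We show that slice matching can only do so slowly, and we compute how slowly.

**Slice matching and its rates.** The slice-matching scheme (Li et al., 2023) draws a random orthonormal basis and moves each coordinate a fraction $\gamma_k$ of the way along its one-dimensional optimal transport map. The case $\gamma_k=1$ is the Iterative Distribution Transfer (IDT) algorithm of Pitié et al. (2007).

Thurin et al. (2026) give rates for the Sliced-Wasserstein loss $\mathscr F$ when the source is Gaussian, the target is $\mathcal N(0,\mathbf I_d)$ and $\gamma_k=(k+1)^{-\alpha}$. Their bounds have order $k^{-(2\alpha-1)}$ for $2/3<\alpha<1$ and $k^{-(1-\alpha-\epsilon)}$ for $0<\alpha<2/3$. They rest on a Łojasiewicz inequality whose constant blows up as the smallest covariance eigenvalue tends to zero. Those authors leave open other Gaussian targets, non-elliptic distributions, and the fast convergence observed for small $\alpha$. We study the regime in which their constant blows up.

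**Related works.** Entropy is the usual tool for proving convergence to the standard Gaussian (Chen and Gopinath, 2000; Pitié et al., 2007). Cozzi and Santambrogio (2025) use it to obtain an $O(1/t)$ rate for the continuous flow. Their proof bounds the change of entropy by a difference of sliced entropies. We start from the discrete form of that inequality and use it to prove lower bounds.

Existing negative results are of other kinds. Draxler et al. (2023) show that Gaussianization needs a number of iterations at least linear in the dimension. Choi and Seo (2027) construct a stable spurious critical point of the continuous flow. Rosenzweig et al. (2026) exclude rates that are uniform over the source for energy-kernel flows. We know of no earlier polynomial lower bound for slice matching that holds for each finite-entropy source separately.

In the Gaussian case, the convergence theorem of Ito and Dong (2026) assumes that the covariances stay uniformly positive definite. The closest analogue of our Gaussian results is over-parameterized matrix sensing. There gradient dominance fails (Zhang et al., 2021), and gradient descent obeys an $\Omega(k^{-2})$ bound (Xiong et al., 2023).

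**Contributions.** Theorem 1 is a polynomial lower bound that requires neither a Gaussian source nor a Gaussian target. Theorem 2 matches it for every singular Gaussian target, and matches its constant for isotropic ones of rank at least three. Proposition 3 shows that IDT locally attains the order $k^{-2}$, which no schedule can improve. Corollary 1 shows that, for $\alpha>3/4$, the rate $k^{-(2\alpha-1)}$ is not uniform over nondegenerate Gaussian targets and fails for a fixed absolutely continuous target.

**Structure.** Section 2 fixes the setting and Section 3 gives the entropy inequality. Section 4 states the main results and their ingredients. Section 5 treats absolutely continuous targets. Proofs are in the appendices.

**Notation.** We write $\mathbb E_\theta$ for the uniform average over $\mathbb S^{d-1}$, $\rho^\theta$ for the image of $\rho$ under $x\mapsto\langle\theta,x\rangle$, and $\mathrm M_2(\rho)$ for the second moment. Matrices carry the Frobenius norm. The positive constants $c,C$ may change from line to line and do not depend on $k$.

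## 2. Background on Slice Matching

Let $d\ge2$. The target $\mu$ has a finite, nonzero second moment. After translating source and target together, we assume that $\mu$ is centered. For $\sigma\in\mathcal P_{2,ac}(\mathbb R^d)$, let $t_\theta$ be the monotone map from $\sigma^\theta$ to $\mu^\theta$. For an orthonormal basis $P=[\theta_1,\dots,\theta_d]$, let $T_{\sigma,P}(x)=\sum_i t_{\theta_i}(\langle\theta_i,x\rangle)\theta_i$. The scheme and its loss are

$$\sigma_{k+1}=\big((1-\gamma_k)\mathrm{Id}+\gamma_kT_{\sigma_k,P_{k+1}}\big)_\sharp\sigma_k,\qquad \mathscr F(\sigma)=\frac d2\,\mathbb E_\theta W_2^2(\sigma^\theta,\mu^\theta)=\frac d2SW_2^2(\sigma,\mu).$$

The $P_k$ are independent and Haar distributed, and $\mathcal A_k$ is generated by $P_1,\dots,P_k$. We write $\mathscr F_k=\mathscr F(\sigma_k)$. Throughout, the steps are deterministic and satisfy

$$0<\gamma_k\le1,\qquad \Gamma_k:=\sum_{j<k}\gamma_j\to\infty .$$

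**Bounded moments.** The measure $(T_{\sigma,P})_\sharp\sigma$ has second moment $\mathrm M_2(\mu)$ (Li and Moosmüller, 2024). By convexity of the squared norm,

$$\mathrm M_2(\sigma_k)\le K,\qquad \mathscr F_k\le K,\qquad K:=1+2\max\{\mathrm M_2(\sigma_0),\mathrm M_2(\mu)\}.\tag{1}$$

**Smoothness.** Set $\nabla\mathscr F(\sigma)=\mathbb E_P[\mathrm{Id}-T_{\sigma,P}]$, and note that $\mathbb E_P\|\mathrm{Id}-T_{\sigma,P}\|_\sigma^2=2\mathscr F(\sigma)$. For $h\in L^2(\sigma)$,

$$\mathscr F((\mathrm{Id}+h)_\sharp\sigma)\le\mathscr F(\sigma)+\langle\nabla\mathscr F(\sigma),h\rangle_\sigma+\tfrac12\|h\|_\sigma^2\tag{2}$$

(Li et al., 2023; Vauthier et al., 2025). This needs no regularity of $\mu$: couple $\langle\theta,x+h(x)\rangle$ with $t_\theta(\langle\theta,x\rangle)$ and expand the square.

**Gaussian iterates.** Let $\sigma=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\mu=\mathcal N(0,\Lambda)$ with $\Lambda\neq0$. Write

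$$s_\theta=\theta^\top\Sigma\theta,\quad\lambda_\theta=\theta^\top\Lambda\theta,\quad\tau_\theta=\sqrt{\lambda_\theta/s_\theta},\quad G_P=\sum_i(1-\tau_{\theta_i})\theta_i\theta_i^\top,\quad G=\mathbb E_PG_P .$$

One step maps $\Sigma$ to $(\mathbf I_d-\gamma G_P)\Sigma(\mathbf I_d-\gamma G_P)$, which is almost surely positive definite. The loss and the gradient norm are

$$F(\Sigma)=\tfrac d2\,\mathbb E_\theta(\sqrt{s_\theta}-\sqrt{\lambda_\theta})^2,\qquad D(\Sigma)=\|G\Sigma^{1/2}\| .$$

## 3. Preliminary Analysis: Entropy along the Iterations

Let $\kappa=d/\mathrm M_2(\mu)$. In any dimension, let $\mathcal H(\rho)$ be the relative entropy of $\rho$ with respect to $\mathfrak g=\mathcal N(0,\kappa^{-1}\mathbf I)$. A source has *finite entropy* if $\mathcal H(\sigma_0)<\infty$.

On the line, let $I(\rho)=\int\rho'^2/\rho$ be the Fisher information. Its relative version is

$$J(\rho)=\int(\rho'/\rho+\kappa x)^2\,\mathrm d\rho=I(\rho)-2\kappa+\kappa^2\mathrm M_2(\rho).$$

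The quantity that governs our bounds is the sliced Fisher information

$$\mathcal J(\mu)=d\,\mathbb E_\theta J(\mu^\theta)=d\,\mathbb E_\theta I(\mu^\theta)-\frac{d^2}{\mathrm M_2(\mu)} .$$

It vanishes only for $\mu=\mathfrak g$. It can be finite when $\mu$ is singular, because projections are smoother than the measure itself.

**Standard tools.** Let $\rho_t$ be the Ornstein–Uhlenbeck evolution of $\rho$, that is, the law of $e^{-\kappa t}X+\sqrt{(1-e^{-2\kappa t})/\kappa}\,Z$ with $X\sim\rho$ and $Z$ an independent standard Gaussian. We use the following facts for measures with finite second moments.

- $\mathcal H$ is convex along $W_2$-geodesics (McCann, 1997).
- If $J(\rho)<\infty$, then $\mathcal H(\rho)\le\mathcal H(\nu)+J(\rho)^{1/2}W_2(\rho,\nu)$. This is the HWI inequality (Otto and Villani, 2000; Ambrosio et al., 2008, Chapters 9–10).
- De Bruijn's identity $\mathcal H(\rho)=\mathcal H(\rho_t)+\int_0^tJ(\rho_u)\,\mathrm du$ holds (Barron, 1986).
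- The evolution does not increase $\mathcal H$, $J$ or $W_2$. Both $\mathcal H$ and $J$ are convex and weakly lower semicontinuous.

**Lemma 1.** *Let $\mathcal H(\sigma)<\infty$, and let $\sigma^+$ result from one step of size $\gamma$ in any basis $P$. For $t>0$,*

$$\mathcal H(\sigma^+)\le\mathcal H(\sigma)+\gamma\sum_{i=1}^d\Big[\int_0^tJ(\mu_u^{\theta_i})\,\mathrm du+J(\mu_t^{\theta_i})^{1/2}\,W_2(\sigma^{\theta_i},\mu^{\theta_i})\Big].\tag{3}$$

*This also holds for $t=0$ if the $J(\mu^{\theta_i})$ are finite.*

When $\mathcal J(\mu)<\infty$, set $\xi_k=\gamma_k\sum_iJ(\mu^{\theta_i})^{1/2}W_2(\sigma_k^{\theta_i},\mu^{\theta_i})$, where the $\theta_i$ are the columns of $P_{k+1}$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathcal H(\sigma_{k+1})\le\mathcal H(\sigma_k)+\xi_k,\qquad\mathbb E[\xi_k\mid\mathcal A_k]\le\gamma_k\sqrt{2\mathcal J(\mu)\mathscr F_k}.\tag{4}$$

Thus the scheme compresses little once its loss is small. Yet it must compress without bound to reach a singular target.

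## 4. Speed Limits and Their Sharpness

### 4.1 Main results: lower bounds and matching Gaussian rates

**Assumption S.** *For some $1\le r<d$, one of the following holds.*

- **(M)** *$\mu=f^2\,\mathrm{vol}_{\mathcal M}$, where $\mathcal M\subset\mathbb R^d$ is a $C^\infty$ embedded submanifold of dimension $r$ without boundary, and $f\in C_c^1(\mathcal M)$. We then set $n=r$.*
- **(G)** *$\mu=\mathcal N(0,\Lambda)$, where $\Lambda$ has rank $r$. We then set $n=2r$.*

Let $q=d-r$. Define $\mathcal R(\Gamma)$ as $\Gamma^{-1-4/n}$ for $n\le3$, as $\Gamma^{-2}/\log\Gamma$ for $n=4$, and as $\Gamma^{-2}$ for $n\ge5$:

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|---|---|
| (M) | $\Gamma^{-5}$ | $\Gamma^{-3}$ | $\Gamma^{-7/3}$ | $\Gamma^{-2}/\log\Gamma$ | $\Gamma^{-2}$ |
| (G) | $\Gamma^{-3}$ | $\Gamma^{-2}/\log\Gamma$ | $\Gamma^{-2}$ | $\Gamma^{-2}$ | $\Gamma^{-2}$ |

**Theorem 1.** *Under Assumption S, for every source of finite entropy and every step sequence,*

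$$\limsup_{k\to\infty}\ \mathscr F_k/\mathcal R(\Gamma_k)>0\quad\text{almost surely.}$$

*If $n\ge5$, then $0<\mathcal J(\mu)<\infty$ and*

$$\limsup_{k\to\infty}\ \Gamma_k^2\,\mathscr F_k\ \ge\ b^2\quad\text{almost surely},\qquad b:=\frac{d-r}{\sqrt{8\,\mathcal J(\mu)}}.\tag{5}$$

*In that case there is also $c>0$, depending only on $\mu$ and $\mathcal H(\sigma_0)$, such that*

$$\sum_{j<k}\gamma_j\,\mathbb E\sqrt{\mathscr F_j}\ \ge\ b\log(1+c\,\Gamma_k)\qquad\text{for all }k\ge1.\tag{6}$$

Since $\Gamma_k\le k$, no schedule achieves $o(k^{-2})$ when $n\ge5$. With $\gamma_k=(k+1)^{-\alpha}$ and $0\le\alpha<1$, the barrier is $k^{-2(1-\alpha)}$.

**Theorem 2.** *Assume (G), let $\sigma_0=\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$, and let $\sum_k\gamma_k^2<\infty$. Then*

$$0<\limsup_{k\to\infty}\ \mathscr F_k/\mathcal R(\Gamma_k)<\infty\quad\text{almost surely.}$$

*If $\Lambda$ is an orthogonal projection of rank $r\ge3$, equality holds in (5):*

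$$\limsup_{k\to\infty}\ \Gamma_k^2\,\mathscr F_k=\frac{r(r-2)(d-r)}{16\,d}\quad\text{almost surely.}$$

For these isotropic targets, every nondegenerate centered Gaussian source is therefore asymptotically optimal among all sources of finite entropy.

### 4.2 Step 1: The entropy that one iteration can supply

For $t\in(0,1]$ and $x>0$, define

$$\iota(t)=\begin{cases}t^{n/4-1}&n\le3,\\ \log(e/t)&n=4,\\ 1&n\ge5,\end{cases}\qquad\qquad\omega(x)=\begin{cases}x^{n/(n+4)}&n\le3,\\ \sqrt{x\log(e+1/x)}&n=4,\\ \sqrt x&n\ge5.\end{cases}$$

The maps $t\mapsto t\iota(t)$ and $t\mapsto t^2\iota(t)$ are increasing bijections of $(0,1]$, and

$$\int_0^t\iota(u)\,\mathrm du\ \asymp\ t\iota(t)\ \asymp\ \omega\big(t^2\iota(t)\big).\tag{7}$$

The function $\omega$ is increasing, and $x\omega'(x)/\omega(x)$ has a limit $p>0$ as $x\to0$. Also $\omega(\mathcal R(\Gamma))\asymp1/\Gamma$ as $\Gamma\to\infty$. Hence $\limsup\mathscr F_k/\mathcal R(\Gamma_k)$ is positive, or finite, exactly when $\limsup\Gamma_k\omega(\mathscr F_k)$ is.

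**Lemma 2.** *Under Assumption S, $\mathbb E_\theta J(\mu_t^\theta)\le C\iota(t)$ for $t\in(0,1]$. If $n\ge5$, then $\mathcal J(\mu)<\infty$.*

With a suitable $t$ in (3), one iteration therefore adds at most $C\gamma_k\omega(\mathscr F_k)$ to $\mathcal H$ on average.

### 4.3 Step 2: The entropy that a small loss requires

The next bound also covers the smoothed targets $\mu_\eta$, which we need in Section 5.

**Lemma 3.** *Under Assumption S, there is $c>0$ such that, for all $\eta\in[0,1]$ and all $\sigma\in\mathcal P_2(\mathbb R^d)$,*

$$SW_2(\sigma,\mu_\eta)+\eta\ \ge\ c\,\exp\big(-2\mathcal H(\sigma)/q\big).$$

The factor $2/q$ is what makes (5) sharp. It arises because $SW_2$ controls the mean *squared* distance to the manifold, suitably truncated.

### 4.4 Step 3: Attaining the limit in the Gaussian case

Theorem 2 uses two static estimates. The first is a local Łojasiewicz inequality that needs no lower bound on the smallest eigenvalue of $\Sigma$.

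**Proposition 1.** *Under (G),*

$$a_*:=\liminf_{\Sigma\to\Lambda,\ \Sigma\succ0}\ \frac{D(\Sigma)^2}{F(\Sigma)\,\omega(F(\Sigma))}>0 .$$

*If $\Lambda$ is an orthogonal projection of rank $r\ge3$, then $\mathcal J(\mu)=\frac{2dq}{r(r-2)}$ and $a_*\ge2/b$.*

The second says that the scheme expands volume near every other critical point. It cannot remain there, since $\det\Sigma_k$ is bounded.

**Proposition 2.** *Assume (G) and let $\epsilon>0$. There is an integer $N\ge1$ such that every $\Sigma\succ0$ with $\operatorname{Tr}\Sigma\le K$, $F(\Sigma)\ge\epsilon$ and $D(\Sigma)\le1/N$ satisfies $\mathbb E_\theta\min(\tau_\theta,N)\ge1+1/N$.*

A local, averaged upper bound holds for every schedule, without square summability.

**Proposition 3.** *Let $\Lambda$ be an orthogonal projection of rank $3\le r<d$, and let $\delta>0$. If $\Sigma_0\succ0$ is close enough to $\Lambda$, then for every step sequence there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

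$$\sum_{j\ge k}\gamma_j\,\mathbb E[\mathscr F_j\mathbf 1_{\mathcal E}]\le C/\Gamma_k\qquad\text{for all }k\ge1 .$$

*The left side is not $o(1/\Gamma_k)$ for any event of positive probability.*

For IDT, the average of $\mathbb E[\mathscr F_j\mathbf 1_{\mathcal E}]$ over $k\le j<2k$ is thus $O(k^{-2})$.

## 5. Consequences for Absolutely Continuous Targets

Thurin et al. (2026) assume that the target has a density. The obstruction persists in that class. For $\eta>0$, the measure $\mu_\eta$ has a smooth positive density, and in case (G) it is a nondegenerate Gaussian. We also consider the absolutely continuous mixture

$$\bar\mu=\sum_{m\ge1}2^{-m}\mu_{\eta_m},\qquad\eta_m=\exp(-2^m).$$

**Corollary 1.** *Let $\mu$ satisfy Assumption S with $n\ge5$, and let $\sigma_0$ have finite entropy.*

1. *For the target $\mu_\eta$ with $\eta\in[0,1]$, and with $b,c$ independent of $\eta$,*
$$\sum_{j<k}\gamma_j\,\mathbb E\sqrt{\mathscr F_j}\ \ge\ b\log(1+c\,\Gamma_k)-\eta\,\Gamma_k .$$
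2. *For the target $\bar\mu$, we have $\sum_k\gamma_k\sqrt{\mathscr F_k}=\infty$ almost surely.*
3. *Let the target be $\mu$ or $\bar\mu$, let $\sum_k\gamma_k^2<\infty$, and let $1\le\beta<3/2$. There are no positive random variables $B_k$, with each moment bounded uniformly in $k$, such that $\mathscr F_k^\beta\le B_k\|\nabla\mathscr F(\sigma_k)\|_{\sigma_k}^2$ for all $k\ge1$.*

Take $\gamma_k=(k+1)^{-\alpha}$ with $3/4<\alpha<1$. A bound $\mathbb E\mathscr F_k\le Ck^{-(2\alpha-1)}$ would make $\sum_k\gamma_k\mathbb E\sqrt{\mathscr F_k}$ finite. By item 1 with $\eta=1/\Gamma_k$, no such bound is uniform over nondegenerate Gaussian targets of a given trace when $d\ge4$. By item 2, it fails for a countable mixture of centered Gaussians, whatever the finite-entropy source.

The case $\beta=1$ of item 3 is the Polyak–Łojasiewicz form of Assumption A in Thurin et al. (2026). The threshold $3/2$ is the exponent that Proposition 1 achieves locally.

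**Remark (Adaptive bases).** Let $\mu$ be uniform on $\mathbb S^{d-1}$ with $d\ge6$. Then $J(\mu^\theta)=\mathcal J(\mu)/d$ for every $\theta$, so $\xi_k\le\gamma_k\sqrt{\mathcal J(\mu)}\,W_2(\sigma_k,\mu)$ for every basis. Since $\mathscr F\le W_2^2/2$, the proof of (6) applies pathwise and gives

$$\sum_{j<k}\gamma_jW_2(\sigma_j,\mu)\ge\sqrt2\,b\log(1+c\,\Gamma_k).$$

No rule for choosing the bases, greedy or otherwise, yields geometric convergence in $W_2$.

## 6. Conclusion and Perspectives

For low-dimensional targets, the degeneration of the Polyak–Łojasiewicz constant reflects a real slowdown that no finite-entropy source avoids. Our lower bounds concern the upper limit and the cumulative error, and do not bound each individual iterate. Our upper bounds are Gaussian, and for steps that are not square summable they are local. We do not know whether the rates in row (M) are attained on curved manifolds.

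## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- A. Barron. Entropy and the central limit theorem. *Ann. Probab.* 14, 1986.
- S. Chen, R. Gopinath. Gaussianization. *NeurIPS*, 2000.
- B. Choi, G. Seo. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910, 2027.
- G. Cozzi, F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM J. Imaging Sci.* 18, 2025.
- F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr, U. Köthe. On the convergence rate of Gaussianization with random rotations. arXiv:2306.13520, 2023.
- K. Ito, A. Dong. Distribution steering via sliced optimal transport control. arXiv:2608.12828, 2026.
- S. Li, C. Moosmüller. Approximation properties of slice-matching operators. *Sampl. Theory Signal Process. Data Anal.* 22, 2024.
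- S. Li, C. Moosmüller, Y. Wang. Measure transfer via stochastic slicing and matching. arXiv:2307.05705, 2023.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
- F. Pitié, A. Kokaram, R. Dahyot. Automated colour grading using colour distribution transfer. *Comput. Vis. Image Underst.* 107, 2007.
- M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.
- G. Thurin, C. Boyer, K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.
- C. Vauthier, A. Korba, Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. arXiv:2502.06525, 2025.
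- N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing. arXiv:2310.01769, 2023.
- G. Zhang, S. Fattahi, R. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS*, 2021.

## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

In the coordinates of $P$, the measure $\mathfrak g$ is a product. Hence, for any $\rho$,

$$\mathcal H(\rho)=\mathrm{KL}\big(\rho\,\big|\otimes_i\rho^{\theta_i}\big)+\sum_i\mathcal H(\rho^{\theta_i}).$$

The update acts on each coordinate separately, so it maps $\otimes_i\sigma^{\theta_i}$ to $\otimes_i(\sigma^+)^{\theta_i}$. By data processing, the first term does not increase. Moreover $(\sigma^+)^{\theta_i}$ is the point at time $\gamma$ on the geodesic from $\sigma^{\theta_i}$ to $\mu^{\theta_i}$. Geodesic convexity gives

$$\mathcal H(\sigma^+)\le\mathcal H(\sigma)+\gamma\sum_i\big[\mathcal H(\mu^{\theta_i})-\mathcal H(\sigma^{\theta_i})\big].$$

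Let $\rho=\mu^{\theta_i}$ and $\nu=\sigma^{\theta_i}$. De Bruijn's identity and the HWI inequality give

$$\mathcal H(\rho)\le\int_0^tJ(\rho_u)\,\mathrm du+\mathcal H(\nu_t)+J(\rho_t)^{1/2}W_2(\rho_t,\nu_t).$$

We conclude with $\mathcal H(\nu_t)\le\mathcal H(\nu)$ and $W_2(\rho_t,\nu_t)\le W_2(\rho,\nu)$. ∎

### A.2 Proof of Lemma 2

The measure $\mu_t^\theta$ is the law of $e^{-\kappa t}Y$, where $Y=\langle\theta,X\rangle+\varepsilon Z$, $X\sim\mu$ and $\varepsilon^2=(e^{2\kappa t}-1)/\kappa\asymp t$. So $J(\mu_t^\theta)\le C(1+I(Y))$.

For an orthogonal projection $\Pi$ of rank $r$, the variable $z=|\Pi\theta|^2$ has law $\mathrm{Beta}(r/2,q/2)$. Its density has order $z^{r/2-1}$ near zero.

In case (G), $I(Y)=(\lambda_\theta+\varepsilon^2)^{-1}$. Thus $\mathbb E_\theta I(Y)\le C\,\mathbb E(z+t)^{-1}\le C\iota(t)$.

In case (M), we integrate by parts as in Malliavin calculus. Let $u(x)$ be the projection of $\theta$ on the tangent space $T_x\mathcal M$, and let $w=(|u|^2+\varepsilon)^{-1}$. For $\varphi\in C_c^\infty(\mathbb R)$,

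$$\varphi'(Y)=\langle\nabla_{\mathcal M}\varphi(Y),wu\rangle+w\,\partial_Z\varphi(Y).$$

Integrating by parts in $X$ and in $Z$ gives $\mathbb E\varphi'(Y)=\mathbb E[\varphi(Y)S]$, where

$$S=wZ-\operatorname{div}_{\mathcal M}(wu)-2w\langle u,\nabla f\rangle/f .$$

The score of $Y$ is therefore $-\mathbb E[S\mid Y]$, and $I(Y)\le\mathbb ES^2$.

The derivative of $u$ is bounded on $\operatorname{supp}f$, uniformly in $\theta$. Hence $|\operatorname{div}_{\mathcal M}(wu)|\le C(w+w^2|u|^2)\le Cw$, and

$$I(Y)\le C\int_{\mathcal M}w^2\,(f^2+|\nabla f|^2)\,\mathrm{dvol}.$$

For fixed $x$, $|u(x)|^2$ has the law of $z$. Thus $\mathbb E_\theta I(Y)\le C\,\mathbb E(z+\sqrt t)^{-2}\le C\iota(t)$.

If $n\ge5$, let $t\to0$. Lower semicontinuity of $J$ and Fatou's lemma give $\mathcal J(\mu)<\infty$. ∎

### A.3 Proof of Lemma 3

We construct $\phi\ge0$ with three properties:

- (a) $\phi\le C\operatorname{dist}(\cdot,\operatorname{supp}\mu)^2$.
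- (b) $\int e^{-\phi/\varepsilon}\,\mathrm d\mathfrak g\le C\varepsilon^{q/2}$ for $\varepsilon\in(0,1]$.
- (c) $\int\phi\,\mathrm d(\sigma-\mu_\eta)\le C\,SW_2(\sigma,\mu_\eta)$ whenever this distance is at most $1$.

In case (G), let $\phi$ be the squared distance to the range of $\Lambda$. Properties (a) and (b) are immediate. Let $A$ be the difference of the second-moment matrices of $\sigma$ and $\mu_\eta$, and let $W_\theta=W_2(\sigma^\theta,\mu_\eta^\theta)$. Then $|\theta^\top A\theta|\le W_\theta(C+W_\theta)$. Since $\mathbb E_\theta|\theta^\top A\theta|$ is a norm on symmetric matrices, (c) follows.

In case (M), take a relatively compact open subset of $\mathcal M$ containing $\operatorname{supp}\mu$. Take a thin tube around it on which $\operatorname{dist}(\cdot,\mathcal M)^2$ is smooth and at most $1$. Let $\chi$ be a smooth $[0,1]$-valued cutoff, compactly supported in the tube and equal to $1$ near $\operatorname{supp}\mu$. Set

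$$\phi=\chi\operatorname{dist}(\cdot,\mathcal M)^2+1-\chi .$$

Property (a) is clear. We have $\phi\ge\operatorname{dist}(\cdot,\mathcal M)^2$ in the tube and $\phi=1$ outside, so normal coordinates give (b).

For (c), note that $\psi=1-\phi$ belongs to $C_c^\infty(\mathbb R^d)$, and that $|\hat\sigma(u\theta)-\hat\mu_\eta(u\theta)|\le uW_\theta$ for $u>0$. Fourier inversion in polar coordinates gives

$$\Big|\int\psi\,\mathrm d(\sigma-\mu_\eta)\Big|\le C\,\mathbb E_\theta W_\theta\int_0^\infty u^d\sup_\theta|\hat\psi(u\theta)|\,\mathrm du\le C\,SW_2(\sigma,\mu_\eta).$$

Now let $\varepsilon=SW_2(\sigma,\mu_\eta)+\eta$. If $\varepsilon>1$, the claim follows from $\mathcal H\ge0$. If $\varepsilon=0$, it follows from $\mathcal H(\mu)=\infty$. Otherwise (a) gives $\int\phi\,\mathrm d\mu_\eta\le CW_2^2(\mu_\eta,\mu)\le C\eta$, and (c) then gives $\int\phi\,\mathrm d\sigma\le C\varepsilon$. By the Gibbs variational inequality and (b),

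$$\mathcal H(\sigma)\ge-\frac1\varepsilon\int\phi\,\mathrm d\sigma-\log\int e^{-\phi/\varepsilon}\,\mathrm d\mathfrak g\ge-C-\frac q2\log\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 1

If $n\ge5$, let $\xi_k$ be as in (4). If $n\le4$, let $\xi_k$ be the last term of (3), with $t$ determined by $t^2\iota(t)=\mathscr F_k/K$. By Lemma 2 and (7), in both cases

$$\mathcal H(\sigma_{k+1})\le\mathcal H(\sigma_k)+\xi_k,\qquad\mathbb E[\xi_k\mid\mathcal A_k]\le C\gamma_k\,\omega(\mathscr F_k).\tag{8}$$

By induction, $\mathcal H(\sigma_k)<\infty$ almost surely. So the scheme is well defined and $\mathscr F_k>0$. Let $\Xi_k=\sum_{j<k}\xi_j$. Lemma 3 gives

$$\sqrt{\mathscr F_k}\ge c\,\exp(-2\Xi_k/q).\tag{9}$$

**The bound in expectation.** Let $n\ge5$, $f_k=\mathbb E\sqrt{\mathscr F_k}$ and $S_k=\sum_{j<k}\gamma_jf_j$. By (4), (9) and Jensen's inequality, $f_k\ge c\,e^{-S_k/b}$. Hence

$$e^{S_{k+1}/b}-e^{S_k/b}\ge e^{S_k/b}\,\gamma_kf_k/b\ge c\gamma_k/b .$$

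Summing proves (6).

**Bounds in probability.** Let $L_k=\sum_{j<k}\gamma_j\omega(\mathscr F_j)$. Since $\omega(x)\ge c\sqrt x$ on $(0,K]$ and $\Xi_k$ is nondecreasing, (9) gives $L_k\ge c\,\Gamma_k\exp(-2\Xi_k/q)$.

Fix $a>0$ and a large $k$. Set

$$\ell=a\log\Gamma_k,\qquad\chi_j=\mathbf 1\{L_{j+1}\le\ell\},\qquad\Xi'=\sum_{j<k}\chi_j\xi_j .$$

Each $\chi_j$ is $\mathcal A_j$-measurable, and $\sum_j\chi_j\gamma_j\omega(\mathscr F_j)\le\ell$. On the event $\{L_k\le\ell\}$,

$$\Xi'=\Xi_k\ge\tfrac q2\log(c\,\Gamma_k/\ell)=\big(\tfrac q2-o(1)\big)\log\Gamma_k.\tag{10}$$

By (8), $\mathbb E\Xi'\le C\ell$. Markov's inequality gives

$$\limsup_k\ \mathbb P(L_k\le a\log\Gamma_k)\le Ca.\tag{11}$$

Now let $n\ge5$ and $a<b$, so that $a\sqrt{2\mathcal J(\mu)}<q/2$. Split $\xi_j=\xi_j^-+\xi_j^+$, where $\xi_j^-$ collects the directions with $J(\mu^{\theta_i})\le N$. By Cauchy–Schwarz,

$$\mathbb E\sum_{j<k}\chi_j\xi_j^+\le\delta_N\ell,\qquad\delta_N^2=2d\,\mathbb E_\theta\big[J(\mu^\theta)\mathbf 1\{J(\mu^\theta)>N\}\big]\xrightarrow[N\to\infty]{}0 .$$

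Also $\mathbb E[(\xi_j^-)^2\mid\mathcal A_j]\le2dN\gamma_j^2\mathscr F_j\le CN\gamma_j\sqrt{\mathscr F_j}$. By (4), the sum $\sum_{j<k}\chi_j\xi_j^-$ is therefore at most $\ell\sqrt{2\mathcal J(\mu)}$ plus a centered martingale of variance at most $CN\ell$.

Comparing with (10), the inequalities of Chebyshev and Markov give, for large $k$,

$$\mathbb P(L_k\le\ell)\le C_a\big(N/\log\Gamma_k+\delta_N\big).$$

Letting $k\to\infty$ and then $N\to\infty$,

$$\mathbb P(L_k\le a\log\Gamma_k)\to0\qquad\text{for every }a\in(0,b).\tag{12}$$

**Almost sure bounds.** We have $\sum_{1\le j<k}\gamma_j/\Gamma_j\sim\log\Gamma_k$. So on the event $\{\limsup\Gamma_k\omega(\mathscr F_k)<a\}$, the inequality $L_k\le a\log\Gamma_k$ holds for all large $k$. By Fatou's lemma and (11), this event has probability at most $Ca$. Letting $a\to0$ proves the first claim. For $n\ge5$ and $a<b$, the event is null by (12), which proves (5). ∎

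### A.5 Proof of Corollary 1

The measures $\mu_\eta$ and $\bar\mu$ are centered and have second moment $\mathrm M_2(\mu)$, so they share the reference measure $\mathfrak g$. By monotonicity and convexity of $J$, their sliced Fisher informations are at most $\mathcal J(\mu)$. Thus (4) holds for these targets with the constant $\mathcal J(\mu)$.

*Item 1.* Repeat the proof of (6) with $f_k=\mathbb E\sqrt{\mathscr F_k}+\eta$, using Lemma 3.

*Item 2.* Lemma 3 with $\sigma=\mu_\eta$ gives $\mathcal H(\mu_{\eta_m})\ge q2^{m-1}-C$. Since $\bar\mu\ge2^{-m}\mu_{\eta_m}$,

$$\mathcal H(\bar\mu)\ge\sum_m2^{-m}\big(\mathcal H(\mu_{\eta_m})-m\log2\big)=\infty .$$

Consider the event $\{\sum_k\gamma_k\sqrt{\mathscr F_k}<\infty\}$. On it, the conditional means of the nonnegative variables $\xi_k$ are summable. Hence, almost surely on this event, $\sum_k\xi_k<\infty$ and $\sup_k\mathcal H(\sigma_k)<\infty$. Also $\liminf\mathscr F_k=0$, so a subsequence of $(\sigma_k)$ converges weakly to $\bar\mu$. This contradicts lower semicontinuity of $\mathcal H$, so the event is null.

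*Item 3.* Since $\mathscr F_k\le K$, we may assume $\beta>1$. Let $y_k=\mathbb E\mathscr F_k$. Hölder's inequality gives

$$y_k^\beta\le\big(\mathbb EB_k^{1/(\beta-1)}\big)^{\beta-1}\,\mathbb E\|\nabla\mathscr F(\sigma_k)\|_{\sigma_k}^2 .$$

By (2), $y_{k+1}\le(1+\gamma_k^2)y_k-c\gamma_ky_k^\beta$. The sequence $z_k=y_k/\prod_{j<k}(1+\gamma_j^2)$ then satisfies $z_{k+1}\le z_k-c\gamma_kz_k^\beta$, so $z_{k+1}^{1-\beta}\ge z_k^{1-\beta}+c\gamma_k$.

Hence $y_k=O(\Gamma_k^{-1/(\beta-1)})$. As $\beta<3/2$, the series $\sum_k\gamma_k\sqrt{y_k}$ converges. This contradicts (6) for $\mu$ and item 2 for $\bar\mu$. ∎

## Appendix B. Proofs of the Gaussian Upper Bounds

We drop the subscript $\theta$ from $s,\lambda,\tau$. Let $\Delta=\Sigma-\Lambda$ and $h=(\sqrt s-\sqrt\lambda)^2$, so that $F=\frac d2\mathbb E_\theta h$. We have

$$(1-\tau)(s-\lambda)=(1+\tau)h,\qquad F\ge c\,\mathbb E_\theta(s-\lambda)^2\ge c\|\Delta\|^2,\tag{13}$$

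where the inequalities hold on bounded sets of matrices.

### B.1 Proof of Proposition 1

All limits are taken as $\Sigma\to\Lambda$. Then $\tau\to1$ for almost every $\theta$.

Write $\Sigma=XX^\top+\Sigma'$, where $XX^\top$ is the spectral part carried by the $r$ largest eigenvalues. Let $v=\operatorname{Tr}\Sigma'$. Weyl's inequality gives $v\le C\|\Delta\|$, so $\|XX^\top-\Lambda\|\le C\|\Delta\|$.

We may choose $X,Y\in\mathbb R^{d\times r}$ with $\Lambda=YY^\top$ and $\|X-Y\|\le C\|\Delta\|\le C\sqrt F$. Indeed, use blocks along the range and the kernel of $\Lambda$. A positive semidefinite matrix of rank $r$ near $\Lambda$, with first block column $\binom AB$, has the factor $\binom{A^{1/2}}{BA^{-1/2}}$. This factor is smooth in $(A,B)$.

**A test direction.** Put $x=X^\top\theta$, $y=Y^\top\theta$ and $s'=\theta^\top\Sigma'\theta$, so that $s=|x|^2+s'$ and $\lambda=|y|^2$. Define

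$$w=2\langle x,x-y\rangle+s'=s-\lambda+|x-y|^2,\qquad\Theta=d\,\mathbb E_\theta[(1-\tau)w].$$

Since $D^2=\|GX\|^2+\|G\Sigma'^{1/2}\|^2$,

$$\Theta=2\operatorname{Tr}\big((X-Y)^\top GX\big)+\operatorname{Tr}(G\Sigma')\le(C\sqrt F+\sqrt v)\,D.\tag{14}$$

Fix $\delta\in(0,1)$. Where $\tau\le1+\delta$, (13) gives $(1-\tau)w\ge(1+\tau)h-C\delta F$.

Where $\tau>1+\delta$, we have $|x|\le\sqrt s<|y|/(1+\delta)$, so $|y|\le2|x-y|/\delta$. On this set,

$$h\le|y|^2\le C_\delta F,\qquad|(1-\tau)w|\le|y|\big(2|x-y|+\sqrt s\big)\le C_\delta F .$$

The measure of this set tends to zero. Since $\delta$ is arbitrary,

$$\Theta\ge d\,\mathbb E_\theta\big[(1+\min(\tau,1))h\big]-o(F)\ge(2-o(1))F.\tag{15}$$

**The size of $v$.** We have

$$\frac{s'}{2\sqrt s}\le\sqrt s-|x|\le\sqrt h+|x-y|,$$

so $\mathbb E_\theta[s'^2/s]\le CF$.

Let $z$ be the squared norm of the projection of $\theta$ on the range of $X$. Let $u$ be a unit top eigenvector of $\Sigma'$, which is orthogonal to that range. Then $s\le C(z+v)$, $s'\ge(v/q)\langle u,\theta\rangle^2$ and $\mathbb E[\langle u,\theta\rangle^4\mid z]=c(1-z)^2$. Therefore

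$$F\ge c\,v^2\,\mathbb E\frac{(1-z)^2}{z+v}\ge c\,v^2\iota(v).$$

Let $t$ solve $t^2\iota(t)=F$. Since $t\iota(t)$ is increasing and at most $1$, we get $v\le Ct$ and $F\le t$. By (14), (15) and (7),

$$D^2\ge cF^2/t=cF\,t\iota(t)\ge cF\omega(F).$$

This proves $a_*>0$.

**The sharp constant.** Let $\Lambda=\Pi$ be a projection of rank $r\ge3$, and let $\Pi^\perp=\mathbf I_d-\Pi$. Then $\mathbb E_\theta\lambda=r/d$ and $\mathbb E_\theta[1/\lambda]=(d-2)/(r-2)$. With $\psi=1/\lambda-d/r$,

$$\mathbb E_\theta[\lambda\psi]=0,\qquad\mathbb E_\theta\psi=\mathbb E_\theta[\lambda\psi^2]=\frac{\mathcal J(\mu)}d=\frac{2q}{r(r-2)} .$$

We have $h=(1+1/\tau)^{-2}(s-\lambda)^2/\lambda$ and $(s-\lambda)^2/\lambda\le CF/\lambda$. Since $1/\lambda$ is integrable, dominated convergence gives

$$d\,\mathbb E_\theta\big[(1+\min(\tau,1))h\big]=(4+o(1))F,\qquad d\,\mathbb E_\theta\frac{(s-\lambda)^2}\lambda=(8+o(1))F.\tag{16}$$

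Let $V=\operatorname{Tr}(\Pi^\perp\Sigma)$. Ky Fan's principle gives $v\le V$. By symmetry,

$$\mathbb E[s-\lambda\mid\lambda]=\frac\lambda r\operatorname{Tr}(\Pi\Delta)+\frac{1-\lambda}qV,\qquad\text{so}\qquad\mathbb E_\theta[(s-\lambda)\psi]=\frac{V\mathcal J(\mu)}{qd}.$$

Cauchy–Schwarz and (16) give $V^2\le(8+o(1))q^2F/\mathcal J(\mu)$, that is, $V\le(8b+o(1))\sqrt F$. By (14)–(16),

$$D^2\ge\frac{(16-o(1))F^2}{8b\sqrt F}=\Big(\frac2b-o(1)\Big)F^{3/2}.\qquad∎$$

### B.2 Proof of Proposition 2

Suppose that the claim fails for every $N$. A subsequence of counterexamples converges to some $\Sigma\succeq0$ with $F(\Sigma)\ge\epsilon$. By Fatou's lemma, $m:=\mathbb E_\theta\tau\le1$ at $\Sigma$. In particular $\Sigma\ne0$, and $G$ is well defined at $\Sigma$.

The integrand in $G\Sigma^{1/2}=d\,\mathbb E_\theta[(1-\tau)\theta(\Sigma^{1/2}\theta)^\top]$ has norm $\sqrt h$, which is uniformly bounded along the sequence. So $G\Sigma^{1/2}=0$ in the limit.

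Let $g\sim\mathcal N(0,\mathbf I_d)$, and extend $\tau$ to be homogeneous of degree zero. The symmetric matrix $A=\mathbf I_d-G=\mathbb E[\tau(g)gg^\top]$ satisfies $A\Sigma=\Sigma A=\Sigma$ and $\operatorname{Tr}A=dm$.

**$\Sigma$ and $\Lambda$ commute.** Use the identities

$$s^{-1/2}=c\int_0^\infty e^{-ts/2}t^{-1/2}\,\mathrm dt,\qquad\lambda^{1/2}=c'\int_0^\infty(1-e^{-u\lambda/2})u^{-3/2}\,\mathrm du .$$

Let $Q_{t,u}=(\mathbf I_d+t\Sigma+u\Lambda)^{-1}$. Fubini's theorem applies because $m<\infty$, and gives

$$A=cc'\iint\big[(\det Q_{t,0})^{1/2}Q_{t,0}-(\det Q_{t,u})^{1/2}Q_{t,u}\big]\,t^{-1/2}u^{-3/2}\,\mathrm dt\,\mathrm du .$$

With $\Omega=\Sigma\Lambda-\Lambda\Sigma$, we have $Q_{t,u}\Sigma-\Sigma Q_{t,u}=u\,Q_{t,u}\Omega Q_{t,u}$. Therefore

$$0=\operatorname{Tr}\big(\Omega^\top(A\Sigma-\Sigma A)\big)=-cc'\iint(\det Q_{t,u})^{1/2}\,\big\|Q_{t,u}^{1/2}\Omega Q_{t,u}^{1/2}\big\|^2\,\frac{\mathrm dt\,\mathrm du}{\sqrt{tu}},$$

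and $\Omega=0$.

**Contradiction.** Diagonalize $\Sigma$ and $\Lambda$ together. If $\Sigma_{ii}>0$, then $A_{ii}=1\ge m$. If $\Sigma_{ii}=0$, then $\tau(g)$ is nondecreasing in $g_i^2$. Chebyshev's association inequality, applied conditionally on the other coordinates, then gives $A_{ii}\ge m$.

As $\operatorname{Tr}A=dm$, every $A_{ii}$ equals $m$. As $\Sigma\ne0$, we get $m=1$. So $G$ has zero diagonal, and (13) yields

$$0=\operatorname{Tr}(G\Delta)=d\,\mathbb E_\theta[(1+\tau)h]\ge2\epsilon,$$

which is impossible. ∎

### B.3 Proof of Theorem 2

The lower bounds follow from Theorem 1. Write $D_k=D(\Sigma_k)$ and $v_k=\mathrm{Id}-T_{\sigma_k,P_{k+1}}$. By (2),

$$\mathscr F_{k+1}\le\mathscr F_k-\gamma_kD_k^2+\zeta_k\mathscr F_k,\qquad\zeta_k=-\gamma_k\frac{\langle\nabla\mathscr F(\sigma_k),v_k-\nabla\mathscr F(\sigma_k)\rangle_{\sigma_k}}{\mathscr F_k}+\gamma_k^2\frac{\|v_k\|_{\sigma_k}^2}{2\mathscr F_k}.$$

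The first term of $\zeta_k$ is a martingale increment of conditional variance at most $4\gamma_k^2$. The second is nonnegative with conditional mean $\gamma_k^2$. So $\sum_k\zeta_k$ converges almost surely.

Set $\Phi_k=\mathscr F_k\exp(\sum_{j\ge k}\zeta_j)$. Then $\Phi_k/\mathscr F_k\to1$ and

$$\log\Phi_{k+1}\le\log\Phi_k-\gamma_kD_k^2/\mathscr F_k.\tag{17}$$

In particular $\mathscr F_k$ converges.

**The limit is zero.** Fix $\epsilon>0$, take $N$ from Proposition 2, and work on the event $\{\lim\mathscr F_k>\epsilon\}$. There (17) gives $\sum_k\gamma_kD_k^2<\infty$. Once $\gamma_k\le1/2$,

$$\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}=2\sum_i\log\big(1+\gamma_k(\tau_{\theta_i}-1)\big)\ge2\gamma_k\sum_i\big(\min(\tau_{\theta_i},N)-1\big)-2dN^2\gamma_k^2 .$$

Whenever $\mathscr F_k\ge\epsilon$, the last sum over $i$ has conditional mean at least $d(1/N-2N^2D_k^2)$. This follows from Proposition 2 if $D_k\le1/N$, and from $\tau\ge0$ otherwise.

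The centered parts of these sums are bounded. Weighted by $\gamma_k$, they form an almost surely convergent series. Hence $\log\det\Sigma_k\to+\infty$, contradicting (1). So $\mathscr F_k\to0$ almost surely, and $\Sigma_k\to\Lambda$ by (13).

**The rate.** Let $0<a<a_*$, and recall that $x\omega'(x)/\omega(x)\to p$. By (17) and Proposition 1,

$$\frac1{\omega(\Phi_{k+1})}-\frac1{\omega(\Phi_k)}\ge\frac1{\omega(\Phi_k)}\log\frac{\omega(\Phi_k)}{\omega(\Phi_{k+1})}\ge(p-o(1))\frac{\gamma_kD_k^2}{\mathscr F_k\,\omega(\Phi_k)}\ge(pa-o(1))\gamma_k .$$

Summing gives $\limsup\Gamma_k\omega(\mathscr F_k)\le1/(pa_*)$. For a projection of rank $r\ge3$, we have $p=1/2$ and $a_*\ge2/b$. Thus $\limsup\Gamma_k^2\mathscr F_k\le b^2=qr(r-2)/(16d)$. ∎

### B.4 Proof of Proposition 3

Let $\Lambda=\Pi$ and $U(\Sigma)=\frac12\|\Delta\|^2+\operatorname{Tr}(\Pi^\perp\Sigma)$. Limits are taken as $\Sigma\to\Pi$, uniformly in $P$ and $\gamma\in(0,1]$.

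The matrix $Z=G_P\Sigma^{1/2}$ satisfies $\|Z\|^2=\sum_ih_{\theta_i}\le d\|\Delta\|$ and $\mathbb E_P\|Z\|^2=2F$. One step gives

$$\Sigma^+-\Sigma=-\gamma(G_P\Sigma+\Sigma G_P)+\gamma^2ZZ^\top,\qquad\|\Sigma^+-\Sigma\|\le(2+o(1))\gamma\|Z\| .$$

Since $U$ is quadratic,

$$U(\Sigma^+)=U(\Sigma)+\operatorname{Tr}\big((\Delta+\Pi^\perp)(\Sigma^+-\Sigma)\big)+\tfrac12\|\Sigma^+-\Sigma\|^2 .$$

Expanding $\Sigma=\Pi+\Delta$ shows that $\Sigma(\Delta+\Pi^\perp)+(\Delta+\Pi^\perp)\Sigma=2\Delta+2\Delta^2$. Therefore

$$\mathbb E_PU(\Sigma^+)\le U(\Sigma)-2\gamma\operatorname{Tr}\big(G(\Delta+\Delta^2)\big)+(6+o(1))\gamma^2F .$$

By (13) and (16), $\operatorname{Tr}(G\Delta)\ge(4-o(1))F$. Near $\Pi$, at least three eigenvalues of $\Sigma$ exceed $1/2$, so $\mathbb E_\theta[1/s]\le C$. Hence $\|G\|\le d\,\mathbb E_\theta\sqrt{h/s}\le C\sqrt F$, and $\operatorname{Tr}(G\Delta^2)=o(F)$.

Since $8-6\gamma\ge2$, and since $U\le C\|\Delta\|$ near $\Pi$, there is $u_0>0$ such that

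$$U(\Sigma)\le u_0\quad\Longrightarrow\quad\mathbb E_PU(\Sigma^+)\le U(\Sigma)-\gamma F(\Sigma)\ \text{ and }\ F(\Sigma)\ge c\,U(\Sigma)^2 .$$

Let $T=\inf\{k:U(\Sigma_k)>u_0\}$ and $\mathcal E=\{T=\infty\}$. The stopped process $U(\Sigma_{k\wedge T})$ is a nonnegative supermartingale. So $\mathbb P(\mathcal E^c)\le U(\Sigma_0)/u_0$, which is at most $\delta$ for $\Sigma_0$ close to $\Pi$.

The sequence $m_k=\mathbb E[U(\Sigma_k)\mathbf 1\{T>k\}]$ satisfies

$$m_{k+1}\le m_k-\gamma_k\,\mathbb E[\mathscr F_k\mathbf 1\{T>k\}]\le m_k-c\gamma_km_k^2 .$$

Thus $m_k\le1/(c\,\Gamma_k)$. Summing the first inequality from $k$ onward proves the upper bound.

Finally, suppose that the left side in Proposition 3 is $o(1/\Gamma_k)$ for some event $\mathcal E'$. Apply Cauchy–Schwarz on each block $\{j:2^i\le\Gamma_j<2^{i+1}\}$. This gives $\mathbb E[L_k\mathbf 1_{\mathcal E'}]=o(\log\Gamma_k)$, and (12) then forces $\mathbb P(\mathcal E')=0$. ∎
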